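# The series length needed for local tests of d-separation in categorical time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local algorithms for learning directed acyclic graphs (DAGs) from multivariate time series test conditional independence using a few columns of the data at a time. We determine how much data such a local test needs if it is to be valid in finite samples. The data are $m$ independent stationary series, with $N$ rows in total, from a network of $p$ categorical variables with lag $q$ and a fixed in-degree bound of at least three. The null hypothesis is that two contemporaneous variables are d-separated by a fixed set of other variables. When $p$ exceeds a constant multiple of $\log(pq)$, a hat-guessing construction shows that every local test of level $\alpha$ has power at most $\alpha2^{m+20N/(pq)}$, even when the two columns are identical white noise. We also give a computationally expensive local test that is valid however slowly the null model mixes. It detects rapidly mixing alternatives of fixed strength from $O(pq\log(1/\alpha)+p\log p)$ rows. For $\alpha\le1/p$, the effective sample size of local testing is therefore of exact order $m+N/(pq)$.

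## 1. Introduction

Time course experiments often measure thousands of variables on very few independent replicates. Constraint-based methods learn a DAG from such data through conditional independence tests, each involving only a handful of variables [Spirtes, Glymour and Scheines (2000)]. With independent rows, the cost of one test does not depend on the size of the surrounding network. It is natural to hope that the same holds for time series.

Deng, Geng and Li (2013) developed this approach for stationary series. Their tsPCD-PCD algorithm piles overlapping windows of the series into a data matrix and applies composite likelihood ratio tests (CLRTs) to small sets of columns. They showed that the algorithm recovers the local graph when the distribution is faithful and all conditional independencies are inferred correctly. They also derived the limiting null distribution of the CLRT for a fixed model, including log-linear models, when either the series length or the number of replicates grows. They left the required sample sizes open.

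Later work has not, to our knowledge, determined the cost of a valid test. The tests of Wieck-Sosa, Haddad and Ramdas (2025) and Shi and Shah (2026) are asymptotic and assume weak dependence. The shift test of Harris (2020) is valid in finite samples without mixing, but its null hypothesis is that two entire series are independent. Wolfer and Kontorovich (2020) test a fully observed Markov chain against a reference chain, using a length polynomial in the number of states. Here that number is exponential in $pq$. Known impossibility results concern continuous conditioning variables [Shah and Peters (2020)] or broad classes of ergodic processes [Ryabko (2019), Yao (2026)].

In this paper we find the cost for categorical data. Apart from what the replicates provide, a local test can gain a bounded amount of evidence from every $pq$ rows, and this rate is attainable. With few replicates, the piled matrix thus needs on the order of as many rows as it has columns, although the test reads only a few of those columns. The lower bound adapts hat-guessing strategies [Aspnes et al. (1994), Ebert (1998), Butler et al. (2008)] to time-invariant DAGs. Modular sums were used earlier to build stationary, pairwise independent sequences that violate the central limit theorem [Janson (1988)]. The upper bound uses the fact that d-separation survives conditioning on an earlier state of the whole network.

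Section 2 gives the model and the lower bound, and Section 3 gives the matching test. Section 4 examines the role of the assumptions, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. A lower bound for local tests

### 2.1. Model, piled data and local tests

Let $\mathbf X_t=(X_{t,1},\dots,X_{t,p})$ have entries in $\{0,\dots,K-1\}$, where $K\ge2$. A *model* consists of a time-invariant DAG on the nodes $X_{t,i}$, $t\in\mathbb Z$, and one conditional probability table for each variable. Edges have lags in $\{0,\dots,q\}$, where $q\ge1$, and every node has at most $d$ parents.

The *state* $\mathbf Y_t=(\mathbf X_{t-q+1},\dots,\mathbf X_t)$ is a Markov chain on $K^{pq}$ points. A model is *positive* if all its table entries are positive. Its chain then converges from every state to a unique stationary law, although convergence may be arbitrarily slow.

We observe $m$ independent stationary series at times $1-q,\dots,n$. Piling the windows $(\mathbf X_{t-q},\dots,\mathbf X_t)$, $1\le t\le n$, gives a matrix with $N=mn$ rows and $p(q+1)$ columns. Fix two variables $a\ne b$ and a possibly empty set $S$ of columns belonging to other variables. The tested part of row $t$ is
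$$R_t=(X_{t,a},X_{t,b},S_t).$$
The null hypothesis is
$$\mathcal H_0=\{\text{positive models in which }S_t\text{ d-separates }X_{t,a}\text{ and }X_{t,b}\}.$$
This is the hypothesis on which a constraint-based algorithm acts. For faithful models it is equivalent to conditional independence.

A *local test* is any possibly randomized test based on the $m$ sequences $(R_1,\dots,R_n)$. It may use their time order and the values of $p,q,d,K$. It has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every model in $\mathcal H_0$. A CLRT computed and calibrated from the tested columns is local. So are bootstrap, permutation and kernel tests on those columns.

### 2.2. The lower bound

For $0<\rho\le1$, let $\mathbb P_\rho$ be the following model, which has no dependence over time. The variable $X_{t,a}$ is uniform on $\{0,1\}$. The variable $X_{t,b}$ equals $X_{t,a}$ with probability $(1+\rho)/2$ and equals $1-X_{t,a}$ otherwise. All other variables are independent and uniform.

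**Theorem 1.** *Let $d\ge3$ and $p\ge2|S|+8\log_2(pq)$. Let $M$ be an integer with $2\le M\le K$ and $(M-1)\rho\le1$. Every local test of level $\alpha$ has power against $\mathbb P_\rho$ at most*
$$\alpha\left(\frac M{M-1}\right)^{m+20N/(pq)}.$$

The choice $M=2$ is always allowed. Equivalently, a local test with power $\beta$ against $\mathbb P_\rho$ has size at least $\beta2^{-m-20N/(pq)}$ over $\mathcal H_0$. No rescaling of the CLRT estimated from the tested columns can avoid this. There is no conflict with the limit theorems of Deng, Geng and Li (2013), in which the model stays fixed as the sample grows.

### 2.3. An example and the general construction

Take independent fair bits $\zeta,\xi_1,\dots,\xi_L$ and put
$$A_s=\xi_s,\qquad B_s=\zeta+\sum_{u\ne s}\xi_u\pmod 2 .$$
We may view $B_s$ as the guess of a player who sees every hat except his own. For each $s$, the variables $A_s$ and $B_s$ depend on disjoint sets of bits. Yet $A_s+B_s$ is the same modulo 2 for all $s$. With probability $1/2$, the two sequences are identical strings of fair bits.

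The network in Table 1 repeats this game on consecutive blocks of length $L=2^J$, with $L$ of order $pq$. The sum of the other hats must be computed without making the player's own hat an ancestor in the graph. Earlier hats are therefore summed by a running total, and later hats by recursive doubling [Kogge and Stone (1973)].

**Table 1.** *The null network. Here $0\le j<J$, the symbol $\oplus$ is addition modulo 2, and all other arithmetic is modulo $M$.*

| Part | Definition |
|---|---|
| Sources | $\xi_t,\omega_t$ uniform on $\{0,1\}$; $\zeta_t$ uniform on $\mathbb Z_M$; $h_t$ uniform on $\mathbb Z_M\setminus\{0\}$; all independent |
| Clock | $c_{0,t}\equiv1$; $\;c_{j+1,t}=c_{j,t}r_{j,t-1}$; $\;r_{j,t}=r_{j,t-1}\oplus c_{j,t}$; $\;o_t=1-c_{J,t}$ |
| Earlier hats | $y_t=h_t\xi_t$; $\;F_t=\zeta_t$ if $o_t=0$ and $F_t=F'_{t-1}$ otherwise; $\;F'_t=F_t+y_t$ |
| Later hats | $O_{0,t}\equiv o_t$; $\;G_{0,t}=o_ty_t$; $\;O_{j+1,t}=O_{j,t-2^j}O_{j,t}$; $\;G_{j+1,t}=G_{j,t-2^j}+O_{j,t-2^j}G_{j,t}$ |
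| Output | $D_t=F_{t-L}+G_{J,t}$; $\;A_t=\xi_{t-L}$; $\;B_t=1$ if $D_t=0$, $\;B_t=0$ if $D_t+h_{t-L}=0$, and $B_t=\omega_t$ otherwise |

The tested variables are $X_{t,a}=A_t$ and $X_{t,b}=B_t$. Each quantity used at a lag $\ell>q$ is passed along its own chain of $\lceil\ell/q\rceil-1$ relay variables, so that no edge has lag above $q$.

For a numerical illustration, take $p=20{,}000$, $q=1$, $S=\varnothing$ and three replicates of 100 rows. By Theorem 1, every local test of level $0.01$ has power below $0.1$ against two identical columns of fair bits.

## 3. Tests that attain the bound

### 3.1. A test for long series

Let $\mathcal R$ be the set of possible values of $R_t$. Let $\mathcal C$ be the set of laws on $\mathcal R$ under which the first two coordinates are conditionally independent given the others. Write $\|\cdot\|$ for total variation distance.

For $0<\delta\le1$ and $\tau\ge1$, the alternative class $\mathcal H_1(\delta,\tau)$ consists of the stationary processes that satisfy two conditions.

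- **(A1)** The law $P$ of $R_t$ has $\|P-Q\|\ge\delta$ for all $Q\in\mathcal C$.
- **(A2)** For all $k$, all real $\lambda$ and all functions $f_t:\mathcal R\to[0,1]$,
$$\mathbb E\exp\Big[\lambda\sum_{t=1}^k\{f_t(R_t)-\mathbb Ef_t(R_t)\}\Big]\le e^{\tau k\lambda^2/8}.$$

Condition (A2) holds with $\tau=1$ for independent rows. For a Markov model it holds with $\tau$ a constant multiple of the mixing time [Paulin (2015)]. It is imposed only under the alternative.

For $\theta\in\mathcal H_0$ and a state $x$, let $Q_i^{\theta,x}$ be the law of $R_{u+i}$ given $\mathbf Y_u=x$. These forecasts all lie in $\mathcal C$ (Lemma 2). The test in Table 2 cuts the data into segments and rejects if every null model forecasts badly, even when given the most favorable starting state for each segment. There are only $K^{pq}$ starting states, so segments with length of order $pq$ suffice.

**Table 2.** *The segment test.*

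| Step | Action |
|---|---|
| 1 | Put $H=\lceil16\tau\delta^{-2}pq\log K\rceil$. Cut each series into $\lfloor n/H\rfloor$ segments of $H$ rows, giving $\nu$ segments in all. Segment $j$ consists of rows $u_j+1,\dots,u_j+H$ of its series. |
| 2 | Choose a smallest set $\Theta\subset\mathcal H_0$ such that each null model has a member of $\Theta$ with the same graph and all conditional distributions within $\delta/(8pH)$. Choose a smallest $\delta/8$-net $\mathcal P$ of the laws on $\mathcal R$. |
| 3 | For $P'\in\mathcal P$, $\theta\in\Theta$ and a state $x$, put $I_i=\{z:P'(z)>Q_i^{\theta,x}(z)\}$ and $W_j(P',\theta,x)=H^{-1}\sum_{i=1}^H\big[\mathbf 1\{R_{u_j+i}\in I_i\}-Q_i^{\theta,x}(I_i)\big]$. |
| 4 | Reject if $\max_{P'}\min_\theta\ \nu^{-1}\sum_{j=1}^\nu\min_xW_j(P',\theta,x)\ge\delta/2$. |

The sets $I_i$ are those used in minimum distance estimation [Yatracos (1985)].

**Theorem 2.** *There is a constant $C$, depending only on $K,d,|S|,\delta,\tau$, such that the following hold when $n\ge H$.*

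1. *Under every model in $\mathcal H_0$, the segment test rejects with probability at most $C\exp\{-\delta^2N/(8H)\}$.*
2. *Under every process in $\mathcal H_1(\delta,\tau)$, it accepts with probability at most $\exp\{Cp\log(pq)-\delta^2N/(32\tau)\}$.*

Call a design $(m,n)$ *adequate* if some local test of level $\alpha$ has power at least $0.9$ throughout $\mathcal H_1(\delta,\tau)$.

**Corollary 1.** *Let $d\ge3$, $p\ge2|S|+8\log_2(pq)$, $\delta\le1/4$ and $\alpha\le1/2$. There are positive constants $c,C$, depending only on $K,d,|S|,\delta,\tau$, with the following properties.*

1. *Every adequate design has $m+N/(pq)\ge c\log(1/\alpha)$.*
2. *A design is adequate if $m\ge C\log(1/\alpha)$ or $N\ge C\{pq\log(1/\alpha)+p\log p\}$.*

The two parts agree up to constants whenever $q\log(1/\alpha)\ge\log p$. This includes all $\alpha\le1/p$, and hence the Bonferroni levels for screening $p$ candidate neighbors of a target. In this range $m+N/(pq)$ plays the role of the number of independent observations.

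### 3.2. The exact value of a replicate

When the series are short compared with $pq$, Theorem 1 is asymptotically exact.

**Proposition 1.** *Let $S=\varnothing$, $d\ge3$, $2\le M\le K$ and $\rho=1/(M-1)$. Fix $m$ and $\alpha$, and let $n\to\infty$ with $n/(pq)\to0$ and $p\ge8\log_2(pq)$. The largest power against $\mathbb P_\rho$ of a local test of level $\alpha$ tends to $\min\{1,\alpha(1+\rho)^m\}$.*

In this regime, at level $0.01$, exactly seven replicates are needed to detect two identical columns with power tending to one.

## 4. The role of the assumptions

Throughout this section $K=2$.

### 4.1. Tests that use all columns

The factor $pq$ is the price of reading only the tested columns. Against the same alternatives, logarithmically many complete rows suffice.

**Proposition 2.** *There is $C=C(d,\rho)$ such that, if $N\ge C\log(pq/\alpha)$, some test based on all columns has level $\alpha$ and power at least $0.9$ against $\mathbb P_\rho$.*

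### 4.2. Conditional independence in place of d-separation

Theorem 2 depends on the null hypothesis being graphical. If independence by cancellation is admitted, no series length can make up for too few replicates.

**Proposition 3.** *Let $d\ge2$ and $p\ge|S|+3$. Suppose that a local test rejects with probability at most $\alpha$ under every positive model in which the law of $R_t$ belongs to $\mathcal C$. Then, for every $n$, its power against $\mathbb P_\rho$ is at most $\alpha(1+\rho)^m$.*

### 4.3. Probabilities bounded away from zero

Most variables in Table 1 are deterministic functions of their parents. The multiplexing device of von Neumann (1956) removes this feature, at the cost of a logarithmic in-degree and a logarithmic factor in the bound.

**Proposition 4.** *Let $0<\varepsilon<1/2$ and $\rho=(1-2\varepsilon)^2$. There is $C=C(\varepsilon)$ such that the following holds if $d\ge C\log(pq)$ and $p\ge2|S|+C\log^2(pq)$. Suppose that a local test rejects with probability at most $\alpha$ under every model in $\mathcal H_0$ whose table entries are all at least $\varepsilon$. Then its power against $\mathbb P_\rho$ is at most*
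$$\alpha\exp\{Cm+CN\log(pq)/(pq)\}.$$

## 5. Discussion

For categorical data, the asymptotic validity of local tests can be strengthened to finite-sample validity with no mixing assumption under the null hypothesis. With few replicates, however, the required length grows linearly with the number of variables, including those that the test never reads.

These results concern individual tests. They are not lower bounds for recovering the graph, since a false rejection can be corrected by a later test that conditions on the true parents. The models used for Theorem 1 satisfy the tested d-separation exactly, but we do not claim that they are faithful for every other triple. They also contain variables that do not influence themselves. If every variable has a lag-one edge to itself and $S=\varnothing$, then $\mathcal H_0$ makes the two entire series independent, and the test of Harris (2020) applies. We make no claim about Gaussian models.

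Three questions remain open. When $q\log(1/\alpha)<\log p$, our bounds differ by a factor of up to $\log p$. The dependence on $\delta$ and $\tau$ in Theorem 2 has not been optimized. Finally, the segment test searches over exponentially many models and states, and we do not know whether an efficient test can match it.

## Appendix: Proofs

### A.1. Proof of Theorem 1

**Size of the network.** Let $L=2^J$ be the largest power of two not exceeding $pq/10$, so that $L>pq/20$. The hypothesis on $p$ forces $p\ge44$, hence $J\ge2$.

Table 1 has $4J+12\le4\log_2(pq)\le p/2-|S|$ variables other than relays. The delayed quantities are $G_j$ and $O_j$ at lag $2^j$, and $F,h,\xi$ at lag $L$. These lags sum to less than $5L$, so fewer than $5L/q\le p/2$ relays are needed. All remaining variables, including those of $S$, are taken to be isolated and uniform, as in $\mathbb P_\rho$. The graph is acyclic and has in-degree at most three.

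If a parent lies outside its intended range, the child takes an arbitrary fixed value in its own range. If $(M-1)\rho<1$, we modify the table of $B_t$ so that it follows the stated rule with probability $(M-1)\rho$ and equals $\omega_t$ otherwise.

**d-separation.** The ancestors of $A_t$ are $\xi_{t-L}$ and relay nodes whose only descendants lie on the chain to $A_t$. The clock, the $O_j$ and $h$ have no $\xi_u$ as an ancestor. The node $\xi_u$ is an ancestor of $F_s$ only if $u<s$. By induction on $j$, it is an ancestor of $G_{j,t}$ only if $t-2^j<u\le t$. Hence $\xi_{t-L}$ is not an ancestor of $B_t$.

It follows that every path between $A_t$ and $B_t$ contains a collider. The nodes of $S_t$ are isolated, so they open no such path.

**Imitation of the alternative.** The bits $r_{j,t}$ form a counter that increases by one modulo $L$ at each step. Thus $o_t=0$ exactly once in every $L$ steps. These times are the starting points of consecutive *blocks* of length $L$.

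**Lemma 1.** *Run the network from any state at time $0$ whose entries lie in their intended ranges. Take $n$ consecutive times $t\ge2L$, and let $k$ be the number of blocks that contain one of the times $t-L$. The joint law of these $n$ pairs $(A_t,B_t)$ is pointwise at least $(1-1/M)^k$ times their joint law under $\mathbb P_\rho$.*

*Proof.* The blocks are determined by the initial state. Each time $s=t-L\ge L$ lies in a block that starts at some time $s_0\ge1$. Define the *key* of that block by
$$\kappa=\zeta_{s_0}+\sum_{u=s_0}^{s_0+L-1}y_u .$$
We have $F_s=\zeta_{s_0}+\sum_{s_0\le u<s}y_u$. Induction on $j$ gives, for $t\ge2^j$,
$$O_{j,t}=\prod_{t-2^j<v\le t}o_v,\qquad G_{j,t}=\sum_{t-2^j<u\le t}y_u\prod_{t-2^j<v\le u}o_v .$$
So $G_{J,s+L}$ is the sum of $y_u$ over the times $u>s$ in the block of $s$. Therefore
$$D_{s+L}=\kappa-h_s\xi_s .$$

Because of the terms $\zeta_{s_0}$, the keys are independent and uniform on $\mathbb Z_M$, and they are independent of all the variables $\xi,h,\omega$. The $k$ relevant keys are all nonzero with probability $(1-1/M)^k$. Condition on any nonzero values for them.

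If $\xi_s=1$, then $D_{s+L}+h_s=\kappa\ne0$. The rule in Table 1 then returns $1$ when $h_s=\kappa$ and returns $\omega_{s+L}$ otherwise. If $\xi_s=0$, then $D_{s+L}=\kappa\neq0$. The rule then returns $0$ when $h_s=-\kappa$ and returns $\omega_{s+L}$ otherwise.

In both cases the rule copies $\xi_s$ with probability $1/(M-1)$ and otherwise returns a fair bit. After the modification above, the probability of copying is $\rho$. Different times use disjoint sets of independent variables. The pairs thus have exactly their law under $\mathbb P_\rho$. $\square$

**Conclusion.** Under any stationary law of the network, all variables lie in their ranges and the counter is uniform. Hence $\mathbb Ek=1+(n-1)/L$. Apply Lemma 1 and Jensen's inequality to each of the $m$ independent series. For every local test with rejection probability $\phi$, this gives
$$\mathbb E_{\mathrm{network}}\,\phi\ \ge\ (1-1/M)^{m+N/L}\,\mathbb E_{\mathbb P_\rho}\phi .\tag{1}$$

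It remains to pass to positive models. Mix each conditional distribution with the uniform distribution, giving the latter weight $\eta>0$. The graph is unchanged, so the resulting model lies in $\mathcal H_0$ and has $\mathbb E\phi\le\alpha$.

Along some sequence $\eta\to0$, the stationary laws converge, and their limit is stationary for the original network. The sample space is finite, so the left-hand side of (1) is at most $\alpha$ for this limit. Since $L>pq/20$, the theorem follows. $\square$

### A.2. Proof of Theorem 2

**Lemma 2.** *For $\theta\in\mathcal H_0$, every state $x$ and every $i\ge1$, we have $Q_i^{\theta,x}\in\mathcal C$. The stationary law of $R_t$ also lies in $\mathcal C$.*

*Proof.* Put $t=u+i$. Given $\mathbf Y_u=x$, the law of $(\mathbf X_{u+1},\dots,\mathbf X_t)$ factorizes over the subgraph induced on these times. Entries of $S_t$ at times up to $u$ are constants.

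A path that is active in this subgraph, given the other entries of $S_t$, is also active in the full graph given $S_t$. So no such path joins $X_{t,a}$ to $X_{t,b}$. For a law that factorizes over a finite DAG, d-separation implies conditional independence [Lauritzen (1996), Section 3.2.2]. This proves the first claim.

The second claim follows by letting $i\to\infty$, because $\mathcal C$ is closed. $\square$

**The nets.** The size of $\mathcal P$ depends only on $K,|S|,\delta$. There are at most $(3pq)^{dp}$ graphs, each with at most $pK^d$ conditional distributions. The laws on $K$ points have a $\gamma$-net consisting of at most $(2K/\gamma)^K$ positive laws. Taking $\gamma=\delta/(8pH)$ gives $\log|\Theta|\le Cp\log(pq)$. Also $\nu H\ge N/2$, since $n\ge H$.

**Part 1.** Let $\theta_0\in\mathcal H_0$ be the true model and let $\theta\in\Theta$ be its approximation. Coupling the two models node by node, over at most $pH$ nodes, gives
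$$\|Q_i^{\theta_0,x}-Q_i^{\theta,x}\|\le\delta/8\qquad\text{for all }x\text{ and }i\le H.$$

Fix $P'$ and put $V_j=W_j(P',\theta,\mathbf Y_{u_j})$, using the true state at the start of segment $j$. The test does not see this state, but $\min_xW_j(P',\theta,x)\le V_j$.

Order the segments by series and then by time. Condition on all earlier series and on the whole history of the current series up to time $u_j$. This determines $V_1,\dots,V_{j-1}$. Conditionally, $V_j$ has mean at most $\delta/8$ and lies in an interval of length one. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big(\nu^{-1}\sum_jV_j\ge\delta/2\Big)\le e^{-2\nu(3\delta/8)^2}\le e^{-\delta^2N/(8H)}.$$
A union bound over $\mathcal P$ proves Part 1.

**Part 2.** Let $P$ be the law of $R_t$, and choose $P'\in\mathcal P$ with $\|P-P'\|\le\delta/8$. By the definition of $I_i$, Lemma 2 and (A1),
$$P(I_i)-Q_i^{\theta,x}(I_i)\ \ge\ \|P'-Q_i^{\theta,x}\|-\delta/8\ \ge\ 3\delta/4 .$$

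Fix $\theta\in\Theta$ and states $x_1,\dots,x_\nu$. Then $\nu^{-1}\sum_jW_j(P',\theta,x_j)$ has mean at least $3\delta/4$. Up to an additive constant, it is an average of $\nu H$ fixed indicator functions, one for each row used. By (A2) and the independence of the series, it falls below $\delta/2$ with probability at most $\exp\{-\nu H\delta^2/(8\tau)\}$.

The test accepts only if this happens for one of the $|\Theta|K^{pq\nu}$ choices of $\theta,x_1,\dots,x_\nu$. The choice of $H$ gives $K^{pq\nu}\le\exp\{\nu H\delta^2/(16\tau)\}$. So the probability of accepting is at most
$$|\Theta|\,e^{-\nu H\delta^2/(16\tau)}\le|\Theta|\,e^{-\delta^2N/(32\tau)}.\qquad\square$$

### A.3. Proof of Corollary 1

Let $Q\in\mathcal C$. For each value of $S_t$, one of the cells $(0,0)$ and $(1,1)$ has conditional probability at most $1/4$ under $Q$. The union of these cells has probability at most $1/4$ under $Q$ and exactly $1/2$ under $\mathbb P_1$. Thus $\mathbb P_1\in\mathcal H_1(\delta,\tau)$. For an adequate design, Theorem 1 gives $0.9\le\alpha2^{m+20N/(pq)}$, which proves Part 1.

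For Part 2, first suppose that $m\ge C_1\log(1/\alpha)$. Take one row from each series and reject if their empirical law is at distance at least $\delta/2$ from $\mathcal C$. By Lemma 2 and Hoeffding's inequality, both error probabilities are at most $2^{|\mathcal R|}e^{-m\delta^2/2}$. This suffices for large $C_1$.

Now suppose that $m<C_1\log(1/\alpha)$ and $N\ge C\{pq\log(1/\alpha)+p\log p\}$. For large $C$ we have $n=N/m\ge H$. Since $p\log(pq)\le p\log p+pq$, Theorem 2 gives level $\alpha$ and power at least $0.9$. $\square$

### A.4. Proofs of the propositions

*Proof of Proposition 1.* Here $M/(M-1)=1+\rho$, so the upper bound follows from Theorem 1.

For the lower bound, let $\hat P_j$ be the empirical law of the rows of series $j$, and put
$$e_j=4\{\hat P_j(0,0)\hat P_j(1,1)\}^{1/2}.$$
Under $\mathcal H_0$ the stationary law $Q$ of a row is a product law. The Cauchy–Schwarz inequality gives $\mathbb Ee_j\le4\{Q(0,0)Q(1,1)\}^{1/2}\le1$. Hence the test that rejects with probability $\min\{1,\alpha\prod_je_j\}$ has level $\alpha$. Under $\mathbb P_\rho$, each $e_j$ tends to $1+\rho$ in probability. $\square$

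*Proof of Proposition 2.* We follow the idea of universal inference [Wasserman, Ramdas and Balakrishnan (2020)]. Put $g_t=(1+\rho)/2$ if $X_{t,a}=X_{t,b}$, and $g_t=(1-\rho)/2$ otherwise. Let $v\in\{a,b\}$, let $U$ be a set of at most $d$ columns other than $X_{t,a}$ and $X_{t,b}$, and let $\pi$ be a conditional probability table. Define
$$\Gamma(v,U,\pi)=\prod_{\text{rows}}2\pi(X_{t,v}\mid U_t),$$
and reject if $\prod_{\text{rows}}2g_t\ge\alpha^{-1}\sup_{v,U,\pi}\Gamma(v,U,\pi)$.

Under $\mathcal H_0$, the two tested nodes are not adjacent. Let $v$ be the later of them in a topological order of one time point, with its true parents $U$ and table $\pi$. Given all preceding nodes, $g_t/\pi(X_{t,v}\mid U_t)$ has mean one. So the product of these ratios has mean one, and Markov's inequality gives level $\alpha$.

Under $\mathbb P_\rho$, each $\Gamma(v,U,\pi)$ has mean one. The supremum over $\pi$ is attained at a table of empirical frequencies, and there are at most $(N+1)^{2^{d+1}}$ such tables. With probability at least $0.95$, therefore,
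$$\sup\Gamma\le40(3pq)^d(N+1)^{2^{d+1}}.$$
By the law of large numbers, $\prod2g_t\ge e^{cN}$ with probability at least $0.95$ for large $N$, where $c=c(\rho)>0$. The claim follows. $\square$

*Proof of Proposition 3.* Let $Z_t$ be a binary variable that copies $Z_{t-1}$ with probability $1-\eta$. Otherwise it is redrawn, taking the value $0$ with probability $1/(1+\rho)$. Let $X_{t,a}$ be a fair bit.

With probability $\eta$, let $X_{t,b}$ be an independent fair bit. Otherwise draw it as in $\mathbb P_\rho$ if $Z_t=0$, and set it to $1-X_{t,a}$ if $Z_t=1$. All other variables are isolated and uniform.

This model is positive, and $\mathbb P(X_{t,b}=X_{t,a}\mid X_{t,a})=1/2$. So the law of $R_t$ lies in $\mathcal C$. The law of the tested rows of one series is at least $(1-\eta)^{2n}/(1+\rho)$ times their law under $\mathbb P_\rho$. Let $\eta\to0$. $\square$

*Proof of Proposition 4.* Choose an odd $w=O(\log(pq))$ such that
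$$\eta=\mathbb P\{\operatorname{Bin}(w,\varepsilon)>w/2\}\le1/(p^2q).$$
Put $p'=\lfloor(p-|S|-2)/w\rfloor$. For large $C$ we have $p'\ge8\log_2(pq)$ and $p'\ge p/(4w)$. Build the network of Section A.1 on $p'$ variables, with $M=2$, correlation parameter $1$ and no conditioning set. Its block length satisfies $pq/(80w)<L\le pq/10$. Each of its variables is either a fair coin or a deterministic function of at most three parents.

Replace each variable by a bundle of $w$ variables. A coin becomes $w$ independent coins. In every other bundle, each member applies the original function to the majorities of the parent bundles and flips the result with probability $\varepsilon$. Let $X_{t,a}$ and $X_{t,b}$ be the majorities of the bundles of $A_t$ and $B_t$, each flipped with probability $\varepsilon$. The remaining variables are isolated fair bits.

All table entries are now at least $\varepsilon$, and the in-degree is at most $3w$. The tested nodes still have no common ancestor, so the model lies in $\mathcal H_0$.

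The majorities follow the original network unless more than half of some bundle is flipped. This does not happen at any of the times $1,\dots,n+2L$ with probability at least
$$(1-\eta)^{p(n+2L)}\ge e^{-1-2n/(pq)}.$$
That event is independent of the state at time $0$, the coins and the two final flips. On it, Lemma 1 applies with $k\le2+n/L$, and the final flips turn $\mathbb P_1$ into $\mathbb P_\rho$.

By stationarity, the law of the tested rows of one series is at least $e^{-1-2n/(pq)}2^{-2-n/L}$ times their law under $\mathbb P_\rho$. Multiplying over the $m$ series completes the proof. $\square$

## References

Aspnes, J., Beigel, R., Furst, M. and Rudich, S. (1994). The expressive power of voting polynomials. *Combinatorica* **14** 135–148.

Butler, S., Hajiaghayi, M. T., Kleinberg, R. D. and Leighton, T. (2008). Hat guessing games. *SIAM J. Discrete Math.* **22** 592–605.

Deng, W., Geng, Z. and Li, H. (2013). Learning local directed acyclic graphs based on multivariate time series data. *Ann. Appl. Stat.* **7** 1663–1683.

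Ebert, T. (1998). Applications of recursive operators to randomness and complexity. Ph.D. thesis, Univ. California, Santa Barbara.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* **23** 439–448.

Kogge, P. M. and Stone, H. S. (1973). A parallel algorithm for the efficient solution of a general class of recurrence equations. *IEEE Trans. Comput.* **C-22** 786–793.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford Univ. Press.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* **20** no. 79.

Ryabko, D. (2019). *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series*. Springer.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

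Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies* 43–98. Princeton Univ. Press.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* **117** 16880–16890.

Wieck-Sosa, M., Haddad, M. F. C. and Ramdas, A. (2025). Conditional independence testing with a single realization of a multivariate nonstationary nonlinear time series. Preprint.

Wolfer, G. and Kontorovich, A. (2020). Minimax testing of identity to a reference ergodic Markov chain. In *Proc. AISTATS*. arXiv:1902.00080.

Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.

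Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
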